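# Forecast cost of estimating VARMA models

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a $d$-dimensional VAR$(p)$ from $N$ observations inflates the one-step forecast error by the factor $1+pd/N$. Counting parameters suggests $1+(p+q)d/N$ for a VARMA$(p,q)$. We show that this count is wrong in general, and we find the correct law. For both least squares and Gaussian likelihood, the excess error covariance is $(pd\,\Sigma+d\,\Xi)/N$ to first order, where $\Sigma$ is the innovation covariance and $\Xi$ is an explicit matrix that does not involve the autoregressive coefficients. For the likelihood estimator of a generic model, $\Xi$ is bounded by a constant times the *smallest* eigenvalue of $\Sigma$. A single low-noise direction therefore makes all $qd^2$ moving-average parameters free to first order. We prove this through a finite-sample bound whose constants do not depend on the eigenvalues of $\Sigma$. Least squares does not share the gain: its worst-case inefficiency is exactly $1+qd/p$. We also determine all attainable excess matrices and solve a high-dimensional ensemble. The law agrees with the simulations of Paulin and Elvira (2026), whose likelihood-based estimator incurs about half the excess error that the parameter count predicts.

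**Keywords:** VARMA, final prediction error, ill-conditioned covariance, least-squares efficiency, forecasting

## 1 Introduction

Forecasts from a fitted model are less accurate than forecasts from the true one. For vector autoregressions the loss is known: estimation adds $pd\,\Sigma/N$ to the one-step error covariance, whatever the coefficients (Akaike, 1971). For scalar ARMA models it adds $(p+q)\sigma^2/N$, so autoregressive (AR) and moving-average (MA) parameters cost the same (Bloomfield, 1972). One would expect a vector ARMA (VARMA) model to pay $(p+q)d\,\Sigma/N$.

Paulin and Elvira (2026) introduce two scalable VARMA estimators, regularized least squares (RLS) and a covariance-marginalized posterior mode (JMAP). They test both on VARMA$(2,2)$ processes with badly conditioned innovations. In every dimension they consider, the error of JMAP relative to the oracle is close to $1+2d/T$, where $T$ is the series length. The parameter count predicts $1+4d/T$. The estimator behaves as if half of its parameters were known.

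In this paper, we ask what the MA part of a VARMA model costs in forecast error. The answer is a closed formula, and under ill-conditioned noise it gives a negligible cost. Table 1 compares our results with the earlier ones.

**Table 1.** First-order excess of the one-step error covariance, multiplied by $N$.

| Model and estimator | Excess |
|---|---|
| *Existing results* | |
| VAR$(p)$ (Akaike, 1971) | $pd\,\Sigma$ |
| Scalar ARMA (Bloomfield, 1972) | $(p+q)\sigma^2$ |
| VARMA (Yamamoto, 1981) | expressed through the covariance of all $(p+q)d^2$ estimates |
| *This paper: VARMA$(p,q)$* | |
| Either estimator | $pd\,\Sigma+d\,\Xi$, with $\Xi$ explicit |
| Likelihood, generic model | $pd\,\Sigma+O(\lambda_{\min}(\Sigma))$ |
| Least squares, randomly oriented $\Sigma$ | mean trace $(p+q)d\operatorname{tr}\Sigma$ |

**Contributions.** (i) A closed form for the excess error of every identifiable VARMA model, and its exact range. (ii) A finite-sample guarantee, uniform in the eigenvalues of $\Sigma$, under which the MA part becomes free. (iii) The sharp inefficiency of least squares. (iv) An exact high-dimensional law showing that the saving persists as $d$ grows.

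Section 2 sets up the estimators and reviews earlier work. Section 3 gives the formula, and Section 4 treats ill-conditioned innovations. Section 5 returns to the published simulations. Proofs are in Appendices A–E.

## 2 Background

### 2.1 VARMA models

Fix $p\ge0$ and $q\ge1$. We observe $Z_1,\dots,Z_T$ from the stationary solution of
$$\Phi(B)Z_t=\Theta(B)a_t,\qquad \Phi(z)=I-\sum_{j=1}^p\Phi_jz^j,\qquad \Theta(z)=I-\sum_{j=1}^q\Theta_jz^j,$$
where $B$ is the backshift operator. The true coefficients are $\vartheta=(\Phi_{1:p},\Theta_{1:q})$, and $A=\Theta^{-1}\Phi=\sum_jA_jz^j$. Primes mark candidate values, and $\top$ marks transposition. A parameter is *stable* if $\det\Phi\det\Theta$ has no zero in the closed unit disk.

Put
$$D(\vartheta'):=A'A^{-1}-I=\Theta'^{-1}L(\vartheta'-\vartheta),\qquad L(\vartheta'-\vartheta):=(\Phi'-\Phi)\Phi^{-1}\Theta-(\Theta'-\Theta).\tag{1}$$
The map $L$ is linear. The one-step forecast error under $\vartheta'$ is $a_t+D(B)a_t$. Its covariance is $\Sigma+\mathcal E(\vartheta')$, where
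$$\mathcal E(\vartheta'):=\sum_{k\ge1}D_k\Sigma D_k^\top .$$
As in Akaike's final prediction error, we evaluate an estimator on an independent copy of the process. Its excess error is then $\mathbb E\,\mathcal E(\hat\vartheta)$.

### 2.2 The two estimators

Given a truncation lag $m$, let $N=T-m$ and
$$r_t(\vartheta')=\sum_{j=0}^mA'_jZ_{t-j},\qquad R(\vartheta')=\sum_{t=m+1}^Tr_tr_t^\top .$$
The RLS and JMAP estimators minimize, respectively,
$$\tfrac12\operatorname{tr}R+\mathrm{pen}\qquad\text{and}\qquad\tfrac{\nu_0+N}2\log\det(\psi_0I+R)+\mathrm{pen},$$
with $\psi_0,\nu_0\ge0$. For $\psi_0=0$ and no penalty, JMAP is the conditional Gaussian maximum-likelihood estimator of the truncated model.

**Assumption 1.**

1. The parameter $\vartheta$ is stable and $a_t=\Sigma^{1/2}\varepsilon_t$ with $\Sigma\succ0$. The $\varepsilon_t$ are i.i.d., centred and sub-Gaussian, with covariance $I$.
2. The model is identifiable, meaning that $L$ is injective.
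3. The estimator is a measurable global minimizer over a compact set $K$ of stable parameters that has $\vartheta$ in its interior. The penalty may depend on the data, but it is bounded and Lipschitz on $K$ with fixed constants.

Part 2 holds when $\Phi$ and $\Theta$ are left coprime and $(\Phi_p,\Theta_q)$ has rank $d$ (Hannan, 1969). It always holds when $p=0$. Part 3 covers the ball and the Gaussian priors that Paulin and Elvira (2026) use in partial-autocorrelation coordinates, including cross-validated variances that are bounded below.

### 2.3 Existing results on prediction error

Chan and Ing (2011) prove the moment bounds behind the scalar ARMA formula, and Stamouli, Ziemann and Pappas (2024) give non-asymptotic bounds of the right order. For VARMA models, Yamamoto (1981) derives the general delta-method expression, and Hung and Alt (1994) study approximations at horizon one. Paulin and Elvira (2026) prove a squared error of order $\log T/T$ for both estimators, with unspecified constants depending on $\Sigma$. We know of no earlier separation of the AR and MA costs.

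Singular noise is known to change the estimation problem. Generic singular VARMA processes are finite autoregressions (Anderson and Deistler, 2008), and some of their parameters can be estimated without variance (Weerts, Van den Hof and Dankers, 2018; Picci, Cao and Lindquist, 2020). Everitt et al. (2017) quantify the effect of correlated noise in single-input systems. Our result identifies the part of the VARMA forecast error that survives. It holds uniformly on the approach to singularity, for an estimator that is given neither $\Sigma$ nor its rank.

We borrow two ideas from system identification. The first is to treat asymptotic variance as an orthogonal projection (Ninness and Hjalmarsson, 2004; Hjalmarsson and Mårtensson, 2011). The second is the orthonormal basis generated by an all-pass filter (Heuberger, Van den Hof and Bosgra, 1995).

## 3 The excess error in closed form

### 3.1 Separation of the two costs

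Let $\mathcal C_\Theta$ be the block companion matrix with identity blocks on the superdiagonal and last block row $(\Theta_q,\dots,\Theta_1)$. For $k\ge1$ put $O_k=(I,0,\dots,0)\,\mathcal C_\Theta^{k-1}$. Define the observability Gramian and its adjoint by
$$G(W)=\sum_{k\ge1}O_k^\top WO_k,\qquad G^*(P)=\sum_{k\ge1}O_kPO_k^\top .$$
We have $G(I)\succeq I$, because $O_1,\dots,O_q$ select the $q$ coordinate blocks. For a weight $W\succ0$ set
$$\boxed{\;\Omega_W=pd\,\Sigma+d\,\Xi_W,\qquad \Xi_W=G^*\big(G(W)^{-1}G(W\Sigma W)G(W)^{-1}\big).\;}\tag{2}$$
The subscripts LS and ML stand for $W=I$ and $W=\Sigma^{-1}$. In particular, $\Xi_{\rm ML}=G^*(G(\Sigma^{-1})^{-1})$.

**Theorem 1 (Excess forecast error).** *Under Assumption 1 there is a constant $C_0$ such that, if $T\to\infty$ with $C_0\log T\le m\le T/2$, then*
$$N\,\mathbb E\,\mathcal E(\hat\vartheta_{\rm RLS})\to\Omega_{\rm LS},\qquad N\,\mathbb E\,\mathcal E(\hat\vartheta_{\rm JMAP})\to\Omega_{\rm ML}.$$

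The AR coefficients do not appear in (2), however strongly the AR and MA estimates are correlated. Evaluating (2) requires only Lyapunov equations of order $qd$. The proof, in Appendix A, splits the tangent space of the model into two orthogonal parts. One is a regression on $pd$ common regressors. The other is the tangent space of the pure MA model, multiplied by an all-pass filter that cancels from the error covariance.

### 3.2 Attainable values

**Proposition 2 (Range).** *Fix $p,q,d$ and $\Sigma$.*

(a) *As $\vartheta$ ranges over the stable identifiable models, $\Omega_{\rm ML}$ ranges exactly over*
$$\{\Omega:\ \Omega\succ pd\,\Sigma,\ \operatorname{tr}(\Sigma^{-1}\Omega)=(p+q)d^2\}.$$

(b) *For $q=1$, the equality $\Omega_{\rm ML}=(p+q)d\,\Sigma$ holds if and only if $\Sigma^{-1/2}\Theta_1\Sigma^{1/2}$ is a normal matrix.*

The proof is in Appendix B. The parameter count is correct for the whitened trace, which is the quantity that AIC uses. It does not say how the $qd^2$ MA degrees of freedom are shared among directions. The next section shows that, under ill-conditioning, they go to the directions with the least noise.

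## 4 Ill-conditioned innovations

### 4.1 Guarantees uniform in the covariance

**Assumption 2.** The polynomial $\det\Phi\det\Theta$ has $(p+q)d$ distinct zeros.

This holds outside a proper algebraic subset of parameters, and it implies identifiability. Let $\alpha_i$ be the zeros of $\det\Phi$ and $\beta_j$ those of $\det\Theta$. Choose unit vectors $u_i,v_j\in\mathbb C^d$ with
$$u_i^\top A(\alpha_i)=0,\qquad\Theta(\beta_j)v_j=0 .$$
We call $\Sigma$ *$\gamma$-generic* if it has unit eigenvectors $x_-$ and $x_+$, for its smallest and largest eigenvalues, such that
$$|x_-^\top v_j|\ge\gamma\quad\text{and}\quad|x_+^\top u_i|\ge\gamma\qquad\text{for all }i,j.\tag{3}$$
The condition does not restrict the eigenvalues. Haar-distributed eigenvectors satisfy it with probability $1-O(\gamma)$.

Write $\lambda_{\min}$ and $\kappa$ for the smallest eigenvalue and the condition number of $\Sigma$. The covariance prior enters through
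$$\bar\Sigma=\Sigma+\frac{\psi_0}NI,\qquad\bar\lambda=\lambda_{\min}+\frac{\psi_0}N,\qquad\omega^2=\frac{\bar\lambda}{\lambda_{\min}} .$$

**Theorem 3 (Uniform expansion).** *Let Assumptions 1 and 2 hold and fix $\gamma>0$. There are constants $C,C_0$, depending only on $\vartheta$, $K$, $\gamma$, the penalty bounds and the law of $\varepsilon_t$, with the following properties. For every $\gamma$-generic $\Sigma$,*
$$0\preceq\Omega_{\bar\Sigma^{-1}}-pd\,\Sigma\preceq C\bar\lambda I.\tag{4}$$
*If also $T\ge2$ and $C_0\log(T\kappa)\le m\le T/2$, then JMAP satisfies*
$$\Big\|\bar\Sigma^{-1/2}\big(N\,\mathbb E\,\mathcal E(\hat\vartheta)-\Omega_{\bar\Sigma^{-1}}\big)\bar\Sigma^{-1/2}\Big\|\le C\Big(\frac{\omega^2}N\Big)^{1/4}.\tag{5}$$
*If in addition $p=0$ and $\psi_0=0$, then $\mathbb E\operatorname{tr}\mathcal E(\hat\vartheta)\le C\lambda_{\min}/N$.*

The proof is in Appendix C. Since $\omega^2/N=1/N+\psi_0/(N^2\lambda_{\min})$, taking traces gives the following.

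**Corollary 4 (The moving-average part is free).** *In Theorem 3, let $\Sigma$ vary with $T$, with $\operatorname{tr}\Sigma=1$ and $\lambda_{\min}\to0$. Suppose either that $\psi_0=0$, or that $\psi_0$ is fixed and $T^2\lambda_{\min}\to\infty$. Then JMAP satisfies*
$$\frac{\mathrm{MSE}}{\mathrm{MSE}_{\rm oracle}}=1+\frac{pd}N+o\Big(\frac1N\Big).$$

One small eigenvalue is enough, and the other $d-1$ may stay of order one. When $\psi_0=0$, the condition number may grow exponentially in $m$.

The mechanism is easiest to see in the limit $x_-^\top a_t=0$. The data then obey the exact relation $x_-^\top A(B)Z_t=0$. By (3), this one row of $A$ reveals all $qd$ poles of $A$ and the row directions of their residues. Once these are known, each equation is a linear regression on $pd$ regressors. The likelihood exploits the exact relation, while least squares weights it like any other equation.

**Remark (Superfluous lags).** Padding $\Theta$ with a zero coefficient replaces $G(W)$ by $\operatorname{diag}(W,G(W))$, and so adds exactly $\Sigma$ to $\Xi_W$. An unnecessary MA lag therefore pays the full price $d\,\Sigma/N$, even when the necessary lags are free. In particular, (4) does not follow from identifiability alone.

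### 4.2 The inefficiency of least squares

In a VAR, least squares coincides with maximum likelihood (Zellner, 1962). In a general regression, its inefficiency can grow without bound as the noise becomes ill-conditioned (Bloomfield and Watson, 1975). VARMA forecasting lies between these cases.

**Theorem 5 (Sharp inefficiency).** *Let $d\ge2$. For $p\ge1$, every stable identifiable model and every $\Sigma\succ0$ satisfy*
$$1\le\frac{\operatorname{tr}\Omega_{\rm LS}}{\operatorname{tr}\Omega_{\rm ML}}<1+\frac{qd}p ,$$
*and the upper bound is the supremum of the ratio. For $p=0$ the ratio is unbounded.*

The proof is in Appendix D.

### 4.3 High dimensions

The constant in (4) depends on the model and may grow quickly with $d$. To follow the saving as $d$ grows, define the price of one MA parameter as $\chi_W=\operatorname{tr}\Xi_W/(qd)$. Let $\lambda_A$ and $\lambda_H$ be the arithmetic and harmonic means of the eigenvalues of $\Sigma$. Then
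$$\operatorname{tr}\Omega_W=pd^2\lambda_A+qd^2\chi_W .$$

**Theorem 6 (Price under random orientation).** *Let $\Sigma$ have fixed eigenvalues and Haar-distributed eigenvectors.*

(a) *For every stable $\Theta$, we have $\mathbb E\chi_{\rm LS}=\lambda_A$ and $\lambda_H\le\mathbb E\chi_{\rm ML}\le\lambda_A$.*

(b) *Let $\Theta(z)=I-\theta Uz^q$, with $0<\theta<1$ and $U$ an independent Haar orthogonal matrix. Let $d\to\infty$, with the eigenvalues of $\Sigma$ in a fixed compact subset of $(0,\infty)$ and their empirical law tending to $\mu$. Define an increasing function $\varphi$ by*
$$\varphi\Big(\int\frac{\lambda}{1+t\lambda}\,d\mu\Big)=\int\frac{1}{1+t\lambda}\,d\mu,\qquad t\ge0 .$$
*Then $\chi_{\rm ML}$ converges in probability to the unique $\chi\in(0,\int\lambda\,d\mu]$ satisfying*
$$\sum_{k\ge0}\varphi\big((1-\theta^2)\theta^{2k}\chi\big)=1.\tag{6}$$
*As $\theta\to1$, $\chi$ tends to the harmonic mean of $\mu$. If $\mu((0,\ell])\ge\delta>0$, then $\chi\le\ell\,\theta^{-4/\delta}/(1-\theta^2)$.*

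The proof is in Appendix E. The last bound involves neither the dimension nor the large eigenvalues. For $\log\lambda$ uniform on $[-10,0]$ and $\theta=0.7$, equation (6) gives $\chi\approx0.0014$, while an AR parameter costs $\lambda_A\approx0.1$. Theorem 6 concerns the limit in Theorem 1, so $T$ tends to infinity before $d$ does.

## 5 Numerical comparison

We ran no new simulations. Table 2 of Paulin and Elvira (2026) reports oracle-relative one-step errors for $p=q=2$, $d\in\{10,20,40\}$ and two coefficient regimes. Their innovations have the log-uniform spectrum just described. We average the six entries at each value of $T/d$.

**Table 2.** Published oracle-relative errors and the two candidate laws.

| $T/d$ | JMAP | Corollary 4: $1+pd/T$ | Count: $1+(p+q)d/T$ | RLS |
|---|---|---|---|---|
| 20 | 1.092 | 1.100 | 1.200 | 1.410 |
| 40 | 1.045 | 1.050 | 1.100 | 1.268 |
| 80 | 1.027 | 1.025 | 1.050 | 1.147 |

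JMAP follows Corollary 4 closely, with no fitted constant. The agreement is only suggestive, since the samples are short and cross-validated shrinkage also lowers the error. RLS lies well above even the parameter count. Our result for RLS holds for fixed $\Sigma$, and we do not claim that it describes this design, where $T$ is typically smaller than $\kappa$.

## Conclusion

The AR part of a VARMA model always costs $pd\,\Sigma/N$ in one-step forecast error. The cost of the MA part depends on the estimator and on the geometry of the noise. For likelihood estimation of a generic model, it is governed by the smallest innovation variance. Our guarantees concern global minimizers over a compact set, in identifiable models of fixed dimension. Longer horizons, joint growth of $d$ and $T$, and least squares with $T<\kappa$ remain open.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

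A *filter* is a power series $X(z)=\sum_{k\ge0}X_kz^k$ with real matrix coefficients. Write
$$[X,Y]=\sum_kX_kY_k^\top,\qquad\langle X,Y\rangle=\operatorname{tr}[X,Y],\qquad\|X\|^2=\langle X,X\rangle .$$
The positive constants $c,C$ may change from line to line.

Choose $\rho\in(0,1)$ so that, for all $\vartheta'\in K$, the polynomial $\det\Phi'\det\Theta'$ has no zero in $|z|<\rho^{-3}$. Put $n_0=2(p+q)d$. Call a filter *tame* if it equals $P/g$, where $P$ is a matrix polynomial, $g$ is a scalar polynomial with $g(0)=1$ and no zero in $|z|<\rho^{-3}$, and both have degree at most $n_0$.

On $|z|\le\rho^{-2}$ we have $(1-\rho)^{n_0}\le|g(z)|\le2^{n_0}$. Parseval's identity gives $\|P\|\le2^{n_0}\|X\|$. Hence every tame filter satisfies
$$\sup_{|z|\le\rho^{-2}}\|X(z)\|\le C\|X\|,\qquad\|X_k\|\le C\rho^{2k}\|X\|,\tag{7}$$
the second bound by Cauchy's estimate. Multiplication by constant matrices, on either side, preserves tameness. This is why the constants below can be made independent of $\Sigma$.

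For JMAP put $W=\bar\Sigma^{-1}$. For RLS put $W=I$ and $\psi_0=0$. Define
$$\Lambda=W^{1/2}\Sigma^{1/2},\qquad F(\vartheta')=W^{1/2}D(\vartheta')\Sigma^{1/2},\qquad\mathcal V=W^{1/2}\Theta^{-1}(\operatorname{range}L)\,\Sigma^{1/2}.$$
Then $\Lambda$ is symmetric and $[F,F]=W^{1/2}\mathcal EW^{1/2}$. The filters $F(\vartheta')$, the elements of $\mathcal V$, and differences of two such filters are tame.

For $j,k\ge0$ let
$$\hat\Gamma_{jk}=\frac1N\sum_{t=m+1}^T\varepsilon_{t-j}\varepsilon_{t-k}^\top,\qquad s=N^{-1/2}+\sum_{j,k\ge0}\rho^{j+k}\|\hat\Gamma_{jk}-\delta_{jk}I\| .$$
Put $\xi_0=0$ and $\xi_k=-\Lambda\hat\Gamma_{0k}$ for $k\ge1$. For tame $X$, the series $[X,\xi]$ converges by (7), and we set
$$\mathcal Q(X)=\|X\|^2-2\langle X,\xi\rangle .$$
Let $F^\star$ minimize $\mathcal Q$ over $\mathcal V$, and let $\hat F=F(\hat\vartheta)$.

### A.2 Linearization

Consider the following tangent conditions, with a parameter $\omega\ge1$.

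- **(T1)** If $\vartheta'\in K$ and $f:=\|F(\vartheta')\|\le c/\omega$, then $\|\vartheta'-\vartheta\|\le C\omega f$ and $\operatorname{dist}(F(\vartheta'),\mathcal V)\le C\omega f^2$.
- **(T2)** If $V\in\mathcal V$ and $\|V\|\le c/\omega$, then $\|F(\vartheta')-V\|\le C\omega\|V\|^2$ for some $\vartheta'\in K$.

**Lemma 7 (Linearization).** *Assume (T1) and (T2). If $C_0$ is large, $T\ge2$ and $C_0\log(T\kappa)\le m\le T/2$, then*
$$N\,\mathbb E\big\|[\hat F,\hat F]-[F^\star,F^\star]\big\|\le C(\omega^2/N)^{1/4}.$$
*For JMAP, $C$ and $C_0$ depend on $(\Sigma,\psi_0,\nu_0)$ only through the constants in (T1) and (T2).*

*Proof.* For JMAP we have $\|\Lambda\|_{\rm op}\le1$ and $\|W^{1/2}\|_{\rm op}\|\Sigma^{1/2}\|_{\rm op}\le\sqrt\kappa$. For RLS the constants may depend on $\Sigma$. In both cases (7) gives $\|[X,\xi]\|\le Cs\|X\|$ for tame $X$. Since $\|F^\star\|^2=\langle F^\star,\xi\rangle$, it follows that $\|F^\star\|\le Cs$. Also $N\ge m$, so a large $C_0$ forces a large $N$.

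*Step 1 (concentration).* Each entry of $\hat\Gamma_{jk}-\delta_{jk}I$ is an average of centred sub-exponential variables. They are independent when $j=k$. Otherwise they form two families of independent variables, according to the parity of $\lfloor t/|j-k|\rfloor$. The inequalities of Bernstein and Minkowski give
$$\|s\|_{L^n}\le C\big(\sqrt{n/N}+n/N\big),\qquad n\ge1.\tag{8}$$
Fix a small $c_1>0$. Markov's inequality, with $n$ a small multiple of $N$, gives $\mathbb P(s>c_1)\le e^{-cN}$. Steps 2–4 take place on $\{s\le c_1\}$.

*Step 2 (the residual scatter).* We have $W^{1/2}r_t=(\Lambda+F+F^{\rm tr})(B)\varepsilon_t$, where
$$F^{\rm tr}=-W^{1/2}\Big(\sum_{j>m}A'_jz^j\Big)A^{-1}\Sigma^{1/2}.$$
Applying (7) to $A'$ and $A^{-1}$ bounds this by $C\sqrt\kappa\,\rho^m$ on $|z|=1/\rho$. For large $C_0$, therefore, $\|F_k^{\rm tr}\|\le CN^{-2}\rho^k\le Cs^4\rho^k$.

Put $M=W^{1/2}(\psi_0I+R)W^{1/2}/N$ and $M_0=\psi_0W/N+\Lambda\hat\Gamma_{00}\Lambda$. Expanding in the $\hat\Gamma_{jk}$ gives
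$$M=M_0+[F,F]-[F,\xi]-[\xi,F]+\mathrm{Rem}.\tag{9}$$
The remainder consists of $\sum_{j,k}F_j(\hat\Gamma_{jk}-\delta_{jk}I)F_k^\top$ and the terms containing $F^{\rm tr}$. For a unit vector $x$, apply (7) to the row filter $x^\top F$. This gives
$$|x^\top\mathrm{Rem}\,x|\le C\big(s\|x^\top F\|^2+s^4\big),\qquad|x^\top[F,\xi]x|\le Cs\|x^\top F\|.\tag{10}$$
These bounds hold throughout $K$, however large $F$ is.

*Step 3 (localization).* For JMAP, $M_0=I+O(s)$, so (9) and (10) yield
$$(1-Cs)(I+[F,F])\preceq M\preceq(1+Cs)(I+[F,F]).$$
The estimator minimizes $\log\det M+2\,\mathrm{pen}/(\nu_0+N)$, and the second term is $O(s^2)$. Write $\hat f=\|\hat F\|$. Comparison with $\vartheta$ gives
$$\log(1+\hat f^2)\le\log\det(I+[\hat F,\hat F])\le Cs,$$
so $\hat f\le C\sqrt s$. For small $f$ we have $\|M-M_0\|\le C(f+s)^2$, and hence
$$\log\det M-\log\det M_0=\mathcal Q(F)+O\big((f+s)^3\big).\tag{11}$$
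For RLS, (9) and (10) give directly, for all $f$,
$$\operatorname{tr}M-\operatorname{tr}M_0=\mathcal Q(F)+O(sf^2+s^4).\tag{12}$$
In either case, comparison with $\vartheta$ now gives
$$\hat f^2\le Cs\hat f+C\sqrt s\,(\hat f+s)^2+Cs^2 .$$
Thus $\hat f\le Cs$ when $c_1$ is small.

*Step 4 (comparison with the tangent problem).* Suppose that $\omega s$ is below a small constant. By (T1) and (T2), there are $\hat V\in\mathcal V$ and $\vartheta^\star\in K$ with
$$\|\hat F-\hat V\|+\|F(\vartheta^\star)-F^\star\|\le C\omega s^2 .$$
All four filters have norm $O(s)$, so each of these two replacements changes $\mathcal Q$ by $O(\omega s^3)$. By (T1), both $\hat\vartheta$ and $\vartheta^\star$ lie within $C\omega s$ of $\vartheta$. Their normalized penalties therefore differ by $O(\omega s/N)=O(\omega s^3)$. Comparing $\hat\vartheta$ with $\vartheta^\star$ in (11) or (12) gives
$$\|\hat V-F^\star\|^2=\mathcal Q(\hat V)-\mathcal Q(F^\star)\le C\omega s^3 .$$
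Hence $\|\hat F-F^\star\|\le C\omega^{1/2}s^{3/2}$. If $\omega s$ exceeds the small constant, the same bound follows from $\hat f+\|F^\star\|\le Cs$.

*Step 5 (expectations).* The norm in the lemma is at most $C\omega^{1/2}s^{5/2}$ on $\{s\le c_1\}$. On the complement it is at most $C(\kappa+s^2)$. Since $\kappa\le e^{N/C_0}$, the complement contributes an exponentially small amount when $C_0$ is large. Finally, (8) gives $\mathbb Es^{5/2}\le CN^{-5/4}$. ∎

### A.3 A factorized chart

In this subsection Assumption 2 holds. The leading coefficients of $\Phi$ and $\Theta$ are then nonsingular, and all poles of $A$ and $A^{-1}$ are simple.

The residue of $A$ at $\beta_j$ is $v_j\ell_j^\top$ for some $\ell_j\ne0$, and $AA^{-1}=I$ gives $\ell_j^\top A^{-1}(\beta_j)=0$. The rows of the residue of $A^{-1}$ at $\alpha_i$ are multiples of $u_i^\top$.

Let $\mathcal X$ be the space of real filters of the form
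$$X(z)=\sum_ic_iu_i^\top\frac z{z-\alpha_i},\qquad c_i\in\mathbb C^d .$$
It has dimension $pd^2$. Let $\mathcal P$ be the space of $d\times d$ polynomials $\Delta=\sum_{k=1}^q\Delta_kz^k$.

For small $X\in\mathcal X$, define $\Theta_X\in I+\mathcal P$ by the linear equations
$$\Theta_X(\beta_j)\,(I+X(\beta_j))\,v_j=0,\qquad j=1,\dots,qd .$$
At $X=0$, the coefficient matrix has columns $(\beta_j^kv_j)_{k=1}^q$. With their blocks reversed, these are eigenvectors of $\mathcal C_\Theta$ for the distinct eigenvalues $1/\beta_j$. The solution is therefore unique and smooth in $X$. It is real by uniqueness, and it equals $\Theta$ at $X=0$. Moreover $\det\Theta_X=\det\Theta$, since both have degree at most $qd$, vanish at every $\beta_j$, and equal $1$ at the origin.

The function $\Phi_X=\Theta_X(I+X)A$ has no pole at $\beta_j$, by construction. It has none at $\alpha_i$, because $u_i^\top A(\alpha_i)=0$. It is $O(|z|^p)$ at infinity, so it is a polynomial of degree at most $p$, with $\Phi_X(0)=I$.

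Our chart is $(X,\Delta)\mapsto\vartheta'=(\Phi_X,\Theta_X+\Delta)$. In these coordinates,
$$I+D(\vartheta')=(I+Y)^{-1}(I+X),\qquad Y:=\Theta_X^{-1}\Delta.\tag{13}$$
The entries of $Y=\operatorname{adj}(\Theta_X)\Delta/\det\Theta$ lie in the span of the functions $z/(z-\beta_j)$. This span does not depend on $X$, and it meets the span of the $z/(z-\alpha_i)$ only at zero. Thus, for any filters $X_1$ and $Y_1$ with entries in the $\alpha$-span and the $\beta$-span respectively,
$$\|X_1\|+\|Y_1\|\le C\|X_1-Y_1\|.\tag{14}$$

The derivative of (13) at the origin is $X-\Theta^{-1}\Delta$, which is injective by (14). The domain has dimension $(p+q)d^2$, so the chart is a local diffeomorphism onto a neighbourhood of $\vartheta$. Comparing derivatives with (1), we find that $L$ is injective and
$$\mathcal V=W^{1/2}\big(\mathcal X\oplus\Theta^{-1}\mathcal P\big)\Sigma^{1/2}.\tag{15}$$

### A.4 The tangent problem

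**Lemma 8 (Exact variance).** *For every stable identifiable model, $N\,\mathbb E[F^\star,F^\star]=W^{1/2}\Omega_WW^{1/2}$.*

*Proof.* Write $\xi=\Lambda\eta/\sqrt N$. The entries of $\eta_k=-\sqrt N\,\hat\Gamma_{0k}$, $k\ge1$, are orthonormal random variables. Indeed, summands at different times are orthogonal martingale differences, and at equal times the expectation factorizes.

*Step 1 (reduction to Assumption 2).* Let $V_a$ be the basis of $\mathcal V$ given by the coordinate directions of $\vartheta$. Put $H_{ab}=\langle V_a,V_b\rangle$ and $J_{ab}=\langle\Lambda V_a,\Lambda V_b\rangle$. Then
$$N\,\mathbb E[F^\star,F^\star]=\sum_{a,b}(H^{-1}JH^{-1})_{ab}[V_a,V_b].$$
This is continuous on the stable identifiable set, and so is (2). By density we may impose Assumption 2.

*Step 2 (an orthonormal basis).* The space $W^{1/2}\mathcal X\Sigma^{1/2}$ consists of all filters whose rows lie in one $pd$-dimensional space. That row space is invariant under the shift $(f_1,f_2,\dots)\mapsto(f_2,f_3,\dots)$. Let the rows of the filter $\mathbf u$ be an orthonormal basis of it. Invariance gives $\mathbf u_k=\mathsf A^{k-1}\mathsf B$, and orthonormality gives $\mathsf A\mathsf A^\top+\mathsf B\mathsf B^\top=I$.

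Complete $(\mathsf A,\mathsf B)$ to an orthogonal matrix by $d$ further rows $(\mathsf C,\mathsf D)$, and set $\mathbf b=\mathsf D+\mathsf C\mathbf u$. When $p=0$, take $\mathbf b=I$. Then $[\mathbf b,\mathbf b]=I$, and for $k\ge1$,
$$[z^k\mathbf b,\mathbf u]=(\mathsf D\mathsf B^\top+\mathsf C\mathsf A^\top)(\mathsf A^\top)^{k-1}=0,\qquad[z^k\mathbf b,\mathbf b]=0 .$$
So the rows of $\mathbf u,z\mathbf b,z^2\mathbf b,\dots$ are orthonormal. Orthogonality of the completed matrix also gives
$$zI=\mathsf B^\top\mathbf u+\mathsf D^\top z\mathbf b,\qquad z\mathbf u=\mathsf A^\top\mathbf u+\mathsf C^\top z\mathbf b .$$
Their span thus contains the rows of $zI$ and is invariant under multiplication by $z$. They form an orthonormal basis of the square-summable row filters that vanish at $0$.

*Step 3 (splitting).* A filter $Y$ with $Y_0=0$ lies in $\Theta^{-1}\mathcal P$ exactly when $Y_k=\sum_j\Theta_jY_{k-j}$ for all $k>q$. The second summand in (15) therefore consists of the filters $Y=W^{1/2}O(z)P$, where $O(z)=\sum_kO_kz^k$ and $P\in\mathbb R^{qd\times d}$. For such a filter,
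$$[Y,z^k\mathbf b]=W^{1/2}O_k\sum_{l\ge0}\mathcal C_\Theta^lP\,\mathbf b_l^\top .$$
The last sum does not depend on $k$. Expanding in the basis of Step 2, we see that every element of $\mathcal V$ has the form
$$V=P_1\mathbf u+W^{1/2}O(z)P_2\mathbf b,\qquad P_1\in\mathbb R^{d\times pd},\quad P_2\in\mathbb R^{qd\times d}.$$
Since $\dim\mathcal V=(p+q)d^2$, every pair $(P_1,P_2)$ occurs. Orthonormality gives
$$[V,V]=P_1P_1^\top+W^{1/2}G^*(P_2P_2^\top)W^{1/2}.\tag{16}$$

*Step 4 (evaluation).* By (16), $\mathcal Q$ separates in $P_1$ and $P_2$. Its minimizer is
$$P_1=[\xi,\mathbf u],\qquad P_2=G(W)^{-1}\sum_{k\ge1}O_k^\top W^{1/2}[\xi,z^k\mathbf b].$$
The entries of $[\eta,\mathbf u]$ and of the $[\eta,z^k\mathbf b]$ are again orthonormal. Since $\Lambda\Lambda^\top=W^{1/2}\Sigma W^{1/2}$, we obtain
$$N\,\mathbb EP_1P_1^\top=pd\,W^{1/2}\Sigma W^{1/2},\qquad N\,\mathbb EP_2P_2^\top=d\,G(W)^{-1}G(W\Sigma W)G(W)^{-1}.$$
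Substitution in (16) proves the lemma. ∎

### A.5 Completion of the proof

Fix $\Sigma$ and $\psi_0$. By (1), injectivity of $L$ and compactness of $K$, we have $\|\vartheta'-\vartheta\|\le C\|F(\vartheta')\|$ on $K$. Also
$$D(\vartheta')=\Theta^{-1}L(\vartheta'-\vartheta)+O(\|\vartheta'-\vartheta\|^2).$$
As $\vartheta$ is interior to $K$, conditions (T1) and (T2) hold with $\omega=1$ and constants independent of $N$. Now apply Lemmas 7 and 8. For JMAP, use in addition that $\bar\Sigma\to\Sigma$ and that (2) is continuous in $W$. ∎

## Appendix B. Proof of Proposition 2

**(a)** We have $\Xi_{\rm ML}\succeq O_1G(\Sigma^{-1})^{-1}O_1^\top\succ0$. Adjointness gives
$$\operatorname{tr}(\Sigma^{-1}\Xi_{\rm ML})=\operatorname{tr}\big(G(\Sigma^{-1})G(\Sigma^{-1})^{-1}\big)=qd .$$
This proves one inclusion.

For the converse, the change of variables $Z_t\mapsto PZ_t$ sends $(\Sigma,\Xi_{\rm ML})$ to $(P\Sigma P^\top,P\Xi_{\rm ML}P^\top)$. It therefore suffices to realize, for some $\Sigma$, any spectrum $qk_1\le\dots\le qk_d$ of $\Sigma^{-1}\Xi_{\rm ML}$ with $k_j>0$ and $\sum_jk_j=d$. If every $k_j=1$, take $\Theta(z)=I$.

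Otherwise take $\Theta(z)=I-\mathsf Nz^q$, where $\mathsf Ne_i=e_{i+1}$ for $i<d$ and $\mathsf Ne_d=0$. Let $\Sigma^{-1}=\operatorname{diag}(w_j)$ and $t_i=w_i+\dots+w_d$. The MA recursion splits into $q$ identical first-order recursions, each with Gramian $\operatorname{diag}(t_i)$. Hence
$$\Xi_{\rm ML}=q\operatorname{diag}(c_j),\qquad c_j=\sum_{i\le j}1/t_i .$$
Put $b_j=j-\sum_{i<j}k_i$. The $k_j$ are nondecreasing and not all equal, so $k_j<b_j$ for $j<d$, while $k_d=b_d$. Define recursively
$$t_1=1,\qquad w_j=t_jk_j/b_j,\qquad t_{j+1}=t_j-w_j .$$
Then every $w_j$ is positive and $t_{d+1}=0$. We have $t_1c_1=b_1$. If $t_jc_j=b_j$, then $w_jc_j=k_j$, and for $j<d$,
$$t_{j+1}c_{j+1}=b_j-k_j+1=b_{j+1}.$$
So $w_jc_j=k_j$ for all $j$, as required.

When $p\ge1$, take $\Phi(z)=(1-z^p/2)I$. In both constructions $\Theta^{-1}$ is a polynomial. The equation $L(\vartheta'-\vartheta)=0$ then makes $\Phi'-\Phi$ divisible by $z(1-z^p/2)$, which forces $\vartheta'=\vartheta$. The model is thus stable and identifiable.

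**(b)** By the same change of variables, take $\Sigma=I$, and write $G=G(I)$. Then
$$G=I+\Theta_1^\top G\Theta_1,\qquad\Xi_{\rm ML}=G^{-1}+\Theta_1\Xi_{\rm ML}\Theta_1^\top .$$
If $\Xi_{\rm ML}=I$, the second equation gives $G=(I-\Theta_1\Theta_1^\top)^{-1}$. Substituting this on the right of the first gives $G=(I-\Theta_1^\top\Theta_1)^{-1}$, so $\Theta_1$ is normal. Conversely, if $\Theta_1$ is normal, summing the two geometric series gives $\Xi_{\rm ML}=I$. ∎

## Appendix C. Proof of Theorem 3

Here $W=\bar\Sigma^{-1}$, and constants depend only on the quantities listed in the theorem. For any square filter $X$, write $\tilde X=\bar\Sigma^{-1/2}X\bar\Sigma^{1/2}$. Then $F=\tilde D\Lambda$ and $\|\Lambda^{-1}\|_{\rm op}=\omega$. The vectors $x_\pm$ are extreme eigenvectors of $\bar\Sigma$ as well, so
$$\max\big(\|x_-^\top X\|,\|Xx_+\|\big)\le\|\tilde X\|\le\omega\|\tilde X\Lambda\|.\tag{17}$$
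The main task is to verify (T1) and (T2) with uniform constants.

*Step 1 (one row and one column suffice).* Each column of $\Theta^{-1}\Delta$ has the form $\sum_jb_jv_j\,z/(z-\beta_j)$. Linear independence of the partial fractions, together with (3), gives
$$\|x_-^\top\Theta^{-1}\Delta\|\ge c\|\Delta\|\quad(\Delta\in\mathcal P),\qquad\|Xx_+\|\ge c\|X\|\quad(X\in\mathcal X).\tag{18}$$
The first inequality implies $G(x_-x_-^\top)\succeq cI$. Since $W\succeq x_-x_-^\top/\bar\lambda$ and $W\Sigma W\preceq W$,
$$\Xi_W\preceq G^*(G(W)^{-1})\preceq C\bar\lambda I .$$
This proves (4).

*Step 2 (uniform identification).* We claim that for each open neighbourhood of $\vartheta$ there is $c>0$ such that every $\vartheta'\in K$ with $\|\tilde D(\vartheta')\|\le c$ lies in that neighbourhood.

Suppose not. By (17) and compactness, there are $\vartheta'\ne\vartheta$ in $K$ and unit vectors $x_\pm$ satisfying (3) with
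$$x_-^\top D=0,\qquad Dx_+=0 .$$
The first equation says $x_-^\top A'=x_-^\top A$. This row has a pole at every $\beta_j$, with nonzero residue $(x_-^\top v_j)\ell_j^\top$. Hence $\det\Theta'=\det\Theta$, and $\Theta'_q$ is nonsingular.

The pole of $A'$ at $\beta_j$ is therefore simple, with a residue of rank one whose rows are multiples of $\ell_j^\top$. Since $\ell_j^\top A^{-1}(\beta_j)=0$, the product $A'A^{-1}$ has no pole there. It is bounded at infinity. Its remaining poles are simple, lie at the $\alpha_i$, and have residue rows proportional to $u_i^\top$. Thus $D\in\mathcal X$. Now $Dx_+=0$ and (18) give $D=0$, which contradicts identifiability.

*Step 3 (estimates in the chart).* For $(X,\Delta)\in\mathcal X\times\mathcal P$ put
$$S=\bar\lambda^{1/2}\bar\Sigma^{-1/2},\qquad\Delta^\sharp=\bar\lambda^{-1/2}\Delta\Sigma^{1/2},$$
$$h=\|\tilde X\Lambda\|+\|\Delta^\sharp\|,\qquad V=\tilde X\Lambda-S\Theta^{-1}\Delta^\sharp .$$
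By (15), the filters $V$ make up $\mathcal V$. We have $\|S\|_{\rm op}=1$, $x_-^\top S=x_-^\top$ and $\|\Delta\|\le\omega\|\Delta^\sharp\|$. Hence (14), (17) and (18) give
$$h\le C\|V\|,\qquad\|X\|+\|\Delta\|\le C\omega h.\tag{19}$$

Now restrict $(X,\Delta)$ to a small fixed neighbourhood of the origin that the chart maps into $K$. On the unit disk, $\|\Theta_X^{-1}(z)-\Theta^{-1}(z)\|\le C\|X\|$. The first inequality in (18) therefore persists with $\Theta_X$ in place of $\Theta$. Since $\tilde Y\Lambda=S\Theta_X^{-1}\Delta^\sharp$, it follows that
$$c\|\Delta^\sharp\|\le\|\tilde Y\Lambda\|\le C\|\Delta^\sharp\| .$$
Combining this with (14), (17) and (19), we obtain
$$ch\le\|(\tilde X-\tilde Y)\Lambda\|\le Ch,\qquad\|\tilde Y\|\le C\omega h,\qquad\|(\tilde X-\tilde Y)\Lambda-V\|\le C\omega h^2.\tag{20}$$
Finally, (13) gives the exact identity
$$(I+\tilde Y)F=(\tilde X-\tilde Y)\Lambda.\tag{21}$$
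The filter $\tilde Y$ is tame, so $\|\tilde YF\|\le C\omega hf$ by (7). Therefore
$$\|F-V\|\le C\omega h(f+h).\tag{22}$$

*Step 4 (the tangent conditions).* Let $\vartheta'\in K$ with $\omega f$ small. By (17) and Step 2, $\vartheta'$ lies in the chart. Equations (20) and (21) give $h\le C(1+\omega h)f$, and hence $h\le Cf$. Condition (T1) now follows from (19) and (22).

Next let $V\in\mathcal V$ with $\omega\|V\|$ small. By (19), the corresponding pair $(X,\Delta)$ lies in the chart, and $\omega h$ is small. Equations (20) and (21) give $f\le Ch+C\omega hf$, so $f\le Ch$. Condition (T2) follows from (19) and (22). Lemmas 7 and 8 now prove (5).

*Step 5 (pure moving averages).* If $p=0$ and $\psi_0=0$, then $X=0$, $\omega=1$ and $D=-\Theta'^{-1}\Delta$. On $\{s\le c_1\}$, Step 4 and the bound $\hat f\le Cs$ give
$$\operatorname{tr}\mathcal E(\hat\vartheta)=\|D\Sigma^{1/2}\|^2\le C\lambda_{\min}\|\Delta^\sharp\|^2\le C\lambda_{\min}s^2 .$$
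The complement has probability at most $e^{-cN}$, and there $\operatorname{tr}\mathcal E\le C\kappa\lambda_{\min}\le Ce^{N/C_0}\lambda_{\min}$. Taking expectations with (8) completes the proof. ∎

## Appendix D. Proof of Theorem 5

The Gauss–Markov inequality for the design $(O_k)_{k\ge1}$ reads
$$G(I)^{-1}G(\Sigma)G(I)^{-1}\succeq G(\Sigma^{-1})^{-1}.$$
Hence $\Xi_{\rm LS}\succeq\Xi_{\rm ML}$, which gives the lower bound.

Let $\Xi^0=G^*(G(I)^{-1})$, the value of $\Xi_{\rm ML}$ at $\Sigma=I$. It is positive definite with trace $qd$. By adjointness,
$$\operatorname{tr}\Xi_{\rm LS}=\operatorname{tr}\big(G(I)^{-1}G(\Sigma)\big)=\operatorname{tr}(\Sigma\,\Xi^0).\tag{23}$$
Thus $\operatorname{tr}\Omega_{\rm LS}\le(pd+qd^2)\operatorname{tr}\Sigma$, while $\operatorname{tr}\Omega_{\rm ML}>pd\operatorname{tr}\Sigma$. This gives the upper bound.

For sharpness, fix $\delta\in(0,1)$. Proposition 2(a) supplies a model with $\Xi^0_{11}>qd-\delta$. Perturb it so that Assumption 2 holds. Then conjugate it by a small generic rotation, so that all $e_d^\top v_j$ and $e_1^\top u_i$ are nonzero. The strict inequality survives both changes.

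Take $\Sigma=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$ and let $\epsilon\to0$. By (4) with $\psi_0=0$, $\operatorname{tr}\Omega_{\rm ML}\to pd$. By (23), $\operatorname{tr}\Omega_{\rm LS}\to pd+d\,\Xi^0_{11}$. The ratio diverges if $p=0$. Otherwise its limit exceeds $1+(qd-\delta)/p$. ∎

## Appendix E. Proof of Theorem 6

**(a)** Since $\mathbb E\Sigma=\lambda_AI$, equation (23) gives $\mathbb E\chi_{\rm LS}=\lambda_A$. Appendix D shows that $\chi_{\rm ML}\le\chi_{\rm LS}$. Moreover,
$$qd\,\chi_{\rm ML}=\operatorname{tr}\big(G(I)G(\Sigma^{-1})^{-1}\big)$$
is a convex function of $\Sigma^{-1}$, whose mean is $I/\lambda_H$. Jensen's inequality gives the lower bound.

**(b)** *Step 1 (the free limit).* Put $w_k=(1-\theta^2)\theta^{2k}$, so that $\sum_kw_k=1$. The MA recursion splits into $q$ identical first-order recursions, and
$$\chi_{\rm ML}=\frac1d\operatorname{tr}\Big(\sum_{k\ge0}w_kU^{-k}\Sigma^{-1}U^k\Big)^{-1}.$$
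A Haar orthogonal matrix is asymptotically free, in probability, from an independent symmetric matrix with bounded norm and a limiting spectral law (Collins and Śniady, 2006). Thus $(U,\Sigma^{-1})$ converges to a free pair $(u,y)$ in a tracial probability space with trace $\tau$. Here $u$ is a Haar unitary, and $y$ has the law of $1/\lambda$ under $\mu$.

The elements $y_k=u^{-k}yu^k$ are free. Indeed, an alternating product of centred polynomials in them is an alternating product of centred polynomials in $y$ and nonzero powers of $u$. The series above converges uniformly in norm, and its spectrum stays in a fixed compact interval of $(0,\infty)$. Polynomial approximation of the inverse gives
$$\chi_{\rm ML}\to\chi:=\tau(\bar y^{-1}),\qquad\bar y=\sum_kw_ky_k .$$
By convexity, $\chi\le\int\lambda\,d\mu$.

*Step 2 (the equation).* For a positive invertible element $x$, let $t_x$ be the inverse of the decreasing function $t\mapsto\tau((x+t)^{-1})$. Set $\varphi_x(\sigma)=1-\sigma t_x(\sigma)$. This function is real-analytic on $(0,\tau(x^{-1})]$ and equals $1$ at the right endpoint. Near zero it equals $\sigma\mathcal R_x(-\sigma)$, where $\mathcal R_x$ is the R-transform. Direct substitution shows that $\varphi_y=\varphi$.

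R-transforms add over free summands (Voiculescu, 1986). For small $\sigma$ this gives
$$\varphi_{\bar y}(\sigma)=\sum_k\varphi(w_k\sigma).$$
Both sides are real-analytic on $(0,\chi]$, because $w_k\chi<\int\lambda\,d\mu$ and $\varphi$ is analytic at $0$ with $\varphi(0)=0$. The identity therefore extends to $\sigma=\chi$, which is (6). The solution is unique because $\varphi$ is strictly increasing.

*Step 3 (the two consequences).* We have $\varphi(\sigma)=\sigma\int\lambda^{-1}d\mu+O(\sigma^2)$ and $\sum_kw_k^2\le1-\theta^2$. So (6) gives $\chi\int\lambda^{-1}d\mu\to1$ as $\theta\to1$.

Finally, $\varphi\ge0$ implies $t_y(\sigma)\le1/\sigma$. If $\mu((0,\ell])\ge\delta$ and $\sigma\ge\ell$, then
$$\varphi(\sigma)\ge\frac{\delta}{1+\ell/\sigma}\ge\frac\delta2 .$$
Let $n=\lfloor2/\delta\rfloor$. If $w_n\chi\ge\ell$, the first $n+1$ terms of (6) would sum to more than $1$. Hence $\chi<\ell/w_n\le\ell\,\theta^{-4/\delta}/(1-\theta^2)$. ∎
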